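# A Short Convergence Proof for the Nonmonotone Parallel Variable Distribution Algorithm with Summable Restoration Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Feng, He, and Guo stated that, under compactness, smoothness, and regularity assumptions, all cluster points of their nonmonotone SQP-type parallel variable distribution (PVD) algorithm are KKT points. Their argument tacitly assumes that feasibility restoration does not move the trial point. We give a short proof under the weaker condition that the increases of the objective caused by restoration are summable. One telescoping inequality replaces the usual induction on limits and also shows that the search directions are square summable. The condition cannot simply be dropped: a one-variable example shows that the theorem is false as printed. After two small changes to the algorithm, the condition holds for every infinite run under the original assumptions.

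## 1. Introduction

The problem under study is

$$\min f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

with smooth functions on $R^n$. The variables form blocks $x=(x_1,\dots,x_p)$, and the constraint indices are partitioned into sets $I_1,\dots,I_p$ so that $c_i$ depends only on block $l$ when $i\in I_l$.

PVD methods, which assign one block to each processor, go back to Ferris and Mangasarian [2] in 1994. Sagastizábal and Solodov [3] gave a version with quadratic subproblems in 2002. In 2013, Han et al. [1] made the subproblems always consistent and replaced the penalty function by a nonmonotone search with the restoration phase of Su and Yu [4]. Their main theorem [1, Theorem 10] says that every cluster point of an infinite run is a KKT point.

The proof in [1] follows Grippo et al. [5]. It tracks the indices where the recent maximum of $f$ is attained and passes to the limit repeatedly, by backward induction and uniform continuity. This scheme is still used in recent nonsmooth analyses [6, Proposition 1], [7, Lemma 3.7]. A second route, due to Dai [8] and followed in [9, Theorem 1], bounds the growth of the stationarity measure between iterations. Here that would require comparing successive subproblems across matrix updates and restorations.

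Our proof needs neither device. Its core is Lemma 5, a few lines about real sequences. The closest earlier work we know is that of Qian et al. [6, Lemma 4 and Proposition 3]; see also [7, Lemma 3.9(a)]. There, a bound on the one-step increase of the objective is propagated across a memory window as part of a Kurdyka–Łojasiewicz analysis. We use a scalar form of that idea to dispense with the backward induction on limits altogether.

The statement of the theorem needs a correction. In [1], formula (30) and the identity preceding (39) treat the next iterate as the line search point, although restoration may replace that point. Example 9 shows that the printed theorem is therefore false. We prove it under condition (R) below, which is weaker than this tacit assumption and permits infinitely many restorations. No lemma of [1] or [4] is assumed.

Section 2 recalls the method, and Section 3 contains the complete proof. Section 4 gives the counterexample and a modification that enforces (R). Section 5 concludes.

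## 2. The SQP-Type PVD Method with Nonmonotone Technique

Let $h(x)=\|c(x)^+\|$ be the Euclidean norm of the constraint violation. At an iterate $x_k=(x_1^k,\dots,x_p^k)$, write $f_k=f(x_k)$, $h_k=h(x_k)$, and $g_k=\nabla f(x_k)=(g_1^k,\dots,g_p^k)$. Given a symmetric positive definite matrix $H_l^k$, processor $l$ solves

$$\begin{aligned}\min_{d,z}\quad& z+\tfrac12 d^TH_l^kd\\ \text{s.t.}\quad&(g_l^k)^Td\le z,\\ &c_i(x_l^k)+\nabla c_i(x_l^k)^Td\le z,\quad i\in I_l.\end{aligned} \tag{2}$$

Eliminating $z$ leaves a strongly convex unconstrained problem, so there is a unique solution $(d_l^k,z_l^k)$. Put

$$d_k=(d_1^k,\dots,d_p^k),\qquad q_l^k=(d_l^k)^TH_l^kd_l^k,\qquad q_k=\sum_{l=1}^p q_l^k.$$

The following is the method of [1], with a separate name $y_k$ for the trial point.

**Algorithm A.**

*Step 0.* Fix $x_0$, matrices $H_l^0$, parameters $\mu\in(0,1/2)$, $\beta\in(1/2,1)$, $\gamma\in(0,1)$, and an integer $M\ge1$. Put $k=0$ and $M_0=0$.

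*Step 1.* Solve (2) for each $l$. Stop if $d_k=0$.

*Step 2.* If $g_k^Td_k>-q_k/2$, take $\lambda_k=1$ and skip Step 3.

*Step 3.* Let $\lambda_k$ be the largest $\lambda\in\{1,\gamma,\gamma^2,\dots\}$ with

$$f(x_k+\lambda d_k)\le\max_{0\le j\le M_k}f_{k-j}-\mu\lambda q_k. \tag{3}$$

*Step 4.* Put $y_k=x_k+\lambda_kd_k$ and $\bar h_k=\max_{0\le j\le M_k}h_{k-j}$. If $h(y_k)\le\beta\bar h_k$, take $x_{k+1}=y_k$ and $M_{k+1}=\min\{M_k+1,M\}$, and update the matrices. Otherwise keep the matrices and obtain $x_{k+1}$ and $M_{k+1}$ from Algorithm B. Increase $k$ and return to Step 1.

Restoration uses the predicted reduction

$$\Psi_w(s)=h(w)-\|(c(w)+\nabla c(w)^Ts)^+\|.$$

**Algorithm B.**

*Step 0.* Start from $w=y_k$, with radius $\Delta=\Delta^0>0$ and parameter $\eta\in(0,1)$.

*Step 1.* If $h(w)\le\beta\bar h_k$, return $x_{k+1}=w$ and $M_{k+1}=\min\{i,M\}$, where $i$ counts the inner iterations performed.

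*Step 2.* Find a maximizer $s$ of $\Psi_w$ on $\|s\|\le\Delta$.

*Step 3.* If $h(w)-h(w+s)>\eta\Psi_w(s)$, replace $w$ by $w+s$ and double $\Delta$. Otherwise halve $\Delta$. Return to Step 1.

*Remark 1.* Negative indices are omitted from all maxima. The only properties of Step 4 used in Section 3 are $0\le M_k\le M$ and $h_{k+1}\le\beta\bar h_k$.

## 3. The Convergence Properties

The hypotheses of [1] are as follows.

**Assumptions**

(A1) The iterates lie in a compact set.

(A2) The functions $f$ and $c_i$ are of class $C^2$ on $R^n$.

(A3) For each $l$ and $x_l$, the gradients $\nabla c_i(x_l)$ with $i\in I_l$ and $c_i(x_l)=\max_{j\in I_l}c_j(x_l)^+$ are linearly independent.

(A4) The eigenvalues of all $H_l^k$ lie in a fixed interval $[a,b]$ with $a>0$.

(A5) The steps computed in Algorithm B satisfy $\Psi_w(s)\ge\beta_2\Delta\min\{h(w),\Delta\}$ for a constant $\beta_2>0$.

In place of the tacit identity $x_{k+1}=y_k$, we require that the *restoration losses* be summable:

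$$\sum_k r_k<\infty,\qquad r_k=\big(f(x_{k+1})-f(y_k)\big)^+. \tag{R}$$

*Remark 2.* Condition (R) holds if restoration occurs finitely often, or if it never increases $f$. As in [1, Theorem 10], we consider an infinite sequence $\{x_k\}$ generated by Algorithm A. This presupposes that each call of Algorithm B returns, and (A5) will not be needed.

The first lemma isolates the multiplier computation behind [1, (48)].

**Lemma 3.** *For each $k$ and $l$ there are nonnegative numbers $v$ and $u_i$ $(i\in I_l)$ with $v+\sum_i u_i=1$ such that*

$$H_l^kd_l^k+vg_l^k+\sum_{i\in I_l}u_i\nabla c_i(x_l^k)=0, \tag{4}$$

$$(g_l^k)^Td_l^k+q_l^k\ \le\ z_l^k+q_l^k\ =\ \sum_{i\in I_l}u_ic_i(x_l^k)\ \le\ h_k. \tag{5}$$

*Under (A1), (A2), and (A4), the sequence $\{d_k\}$ is bounded.*

*Proof.* The constraints of (2) are affine, so Lagrange multipliers exist. Stationarity in $z$ and $d$ gives the normalization and (4). Complementarity gives

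$$v(g_l^k)^Td_l^k=vz_l^k,\qquad u_i\nabla c_i(x_l^k)^Td_l^k=u_i\big(z_l^k-c_i(x_l^k)\big).$$

Thus the inner product of (4) with $d_l^k$ is the equality in (5). The two inequalities follow from the first constraint of (2) and from $c_i(x_l^k)\le h_k$. Finally, $-H_l^kd_l^k$ is a convex combination of uniformly bounded gradients, so (A4) bounds $d_l^k$. ∎

**Lemma 4.** *With $\rho=\beta^{1/(M+1)}<1$, we have $h_k\le h_0\rho^k$ for all $k$.*

*Proof.* By induction, $h_{k+1}\le\beta\bar h_k\le\beta h_0\rho^{k-M}=h_0\rho^{k+1}$. ∎

**Lemma 5.** *Let $\{\varphi_k\}$ be bounded below, and put $W_k=\max_{0\le j\le M}\varphi_{k-j}$. Suppose that constants $\sigma,L>0$ and numbers $q_k\ge0$ satisfy*

$$\varphi_{k+1}\le\min\{W_k-\sigma q_k,\ \varphi_k+Lq_k\}\quad\text{for all }k. \tag{6}$$

*Then $\sum_kq_k<\infty$.*

*Proof.* By (6), $\{W_k\}$ is nonincreasing. Fix $k$ and put $e_j=W_k-\varphi_j$. For $j\ge k$, the two bounds in (6) give

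$$\sigma q_j\le e_{j+1},\qquad e_j\le e_{j+1}+Lq_j\le(1+L/\sigma)e_{j+1}.$$

Choose $j\in\{k+1,\dots,k+M+1\}$ with $\varphi_j=W_{k+M+1}$. Then

$$\sigma q_k\le e_{k+1}\le(1+L/\sigma)^Me_j=(1+L/\sigma)^M\,(W_k-W_{k+M+1}). \tag{7}$$

The right side telescopes when summed over $k$, and $\{W_k\}$ is bounded below. ∎

**Theorem 6.** *For an infinite run of Algorithm A satisfying (A1), (A2), (A4), and (R), we have $\sum_k\|d_k\|^2<\infty$. In particular, $d_k\to0$.*

*Proof.* By Lemma 3, all segments $[x_k,x_k+d_k]$ lie in one closed ball $B$. Taylor's theorem and (A4) give $L>0$ such that

$$f(x_k+\lambda d_k)\le f_k+\lambda g_k^Td_k+L\lambda^2q_k,\qquad 0\le\lambda\le1. \tag{8}$$

Put $\tau=\min\{1,(1/2-\mu)/L\}$, $\sigma=\mu\gamma\tau$, and $F_k=\max_{0\le j\le M}f_{k-j}$.

If $g_k^Td_k\le-q_k/2$, then (8) shows that (3) holds for all $\lambda\in(0,\tau]$. Hence the line search ends with $\lambda_k\ge\gamma\tau$. By (3) and (8), respectively,

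$$f(y_k)\le F_k-\sigma q_k,\qquad f(y_k)\le f_k+Lq_k.$$

Otherwise $\lambda_k=1$, and summing (5) over the blocks gives $-q_k/2<g_k^Td_k\le ph_k-q_k$. Thus $q_k<2ph_k$, and (8) yields

$$f(y_k)\le f_k+ph_k+Lq_k\le f_k-\sigma q_k+Ch_k,\qquad C=p(1+2L+2\sigma).$$

In either case,

$$f_{k+1}\le\min\{F_k-\sigma q_k,\ f_k+Lq_k\}+\varepsilon_k,\qquad\varepsilon_k=Ch_k+r_k. \tag{9}$$

By Lemma 4 and (R), the tails $T_k=\sum_{j\ge k}\varepsilon_j$ are finite. The sequence $\varphi_k=f_k+T_k$ is bounded below, and $F_k+T_k\le W_k$ because the tails are nonincreasing. Adding $T_{k+1}$ to (9) therefore gives (6). Lemma 5 and $q_k\ge a\|d_k\|^2$ finish the proof. ∎

**Theorem 7.** *For an infinite run of Algorithm A satisfying (A1)–(A4) and (R), every cluster point of $\{x_k\}$ is a KKT point of (1).*

*Proof.* Let $x_k\to x^*$ along a subsequence. Lemma 4 shows that $x^*$ is feasible. Fix $l$. The multipliers of Lemma 3 lie in a simplex, so along a further subsequence they converge to a point $(v^*,u^*)$ of that simplex. Since $d_k\to0$ and the matrices are bounded, (4) and (5) give

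$$v^*\nabla_{x_l}f(x^*)+\sum_{i\in I_l}u_i^*\nabla c_i(x_l^*)=0,\qquad \sum_{i\in I_l}u_i^*c_i(x_l^*)=0.$$

Every term of the last sum is nonpositive, so each vanishes. If $v^*=0$, the first equation is a nontrivial linear relation among active gradients, contrary to (A3). Hence $v^*>0$, and the numbers $u_i^*/v^*$, collected over all blocks, are KKT multipliers for (1). ∎

*Remark 8.* The last proof uses (A3) only at $x^*$, and $d_k\to0$ only along the subsequence. On iterations that skip Step 3 we have $q_k<2ph_k\to0$. Cluster points of those iterations are therefore KKT points even without (R).

## 4. A Numerical Counterexample and a Safeguard

This section is not needed for Theorem 7. We first show, by an exact computation, that (A1)–(A5) alone do not imply its conclusion.

**Example 9.** Take $n=m=p=1$ and

$$f(x)=-x,\qquad c(x)=4x^4-11x^3+9x^2-1.$$

Start with $x_0=0$, $H_1^0=1$, and $\Delta^0=1$. The parameters $\mu,\beta,\gamma,\eta,M$ may have any admissible values.

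The derivative $c'(x)=x(16x^2-33x+18)$ vanishes only at $0$, since $33^2<4\cdot16\cdot18$. As $c(0)=-1$, assumption (A3) holds everywhere.

At $0$, subproblem (2) minimizes $\max\{-d,-1\}+d^2/2$, so $d_0=1$. Then $g_0d_0=-1$ and $q_0=1$, and Step 3 accepts $\lambda_0=1$. At $y_0=1$ we have $c(1)=c'(1)=1$, while $\bar h_0=0$, so restoration is called.

The unique maximizer of $\Psi_1(s)=1-(1+s)^+$ on $[-1,1]$ is $s=-1$. The actual and predicted reductions both equal $1$. The step is accepted, (A5) holds with $\beta_2=1$, and Algorithm B returns $x_1=0$.

The matrix is unchanged and the same iteration repeats forever. Thus (A1)–(A5) hold and $x_k=0$ for all $k$. But $0$ is strictly feasible and $f'(0)=-1$, so it is not a KKT point. Here $d_k=r_k=1$ for all $k$, and both Theorems 9 and 10 of [1] fail as printed.

Two changes to the method prevent this behavior.

(S1) In Step 3 of Algorithm A, also require $h(x_k+\lambda d_k)\le\sqrt m\,h_k$.

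(S2) In Step 2 of Algorithm B, choose the maximizer of least norm.

The first is in the spirit of phase I–phase II methods [10]. Together they give the kind of control on restoration that is assumed in inexact restoration methods [11].

**Proposition 10.** *With (S1) and (S2), every infinite run satisfying (A1)–(A4) satisfies (R) and the conclusions of Theorems 6 and 7.*

*Proof.* Lemmas 3 and 4 are unaffected. Choose $B$ and $L$ as in (8), with $L$ also large enough that the Taylor remainder of each $c_i$, $i\in I_l$, is at most $L\lambda^2q_l^k$. For $0\le\lambda\le1$, (2) and (5) give

$$c_i(x_l^k+\lambda d_l^k)\le(1-\lambda)c_i(x_l^k)+\lambda z_l^k+L\lambda^2q_l^k\le h_k-\lambda(1-L\lambda)q_l^k.$$

So the new test holds whenever $\lambda\le\tau$. The bound $\lambda_k\ge\gamma\tau$ survives, and the proofs of Theorems 6 and 7 apply once (R) is verified. When Step 3 is skipped, we can use the same estimate with $\lambda=1$ and $q_k<2ph_k$. Together with (S1), this gives

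$$h(y_k)\le\sqrt m\,(1+2pL)h_k\quad\text{for all }k. \tag{10}$$

Let $K$ be the compact set of feasible points in $B$. By (10) and Lemma 4, $K$ is nonempty and $\operatorname{dist}(y_k,K)\to0$. At each $x^*\in K$, (A3) provides a vector $\xi$ with $\nabla c_i(x^*)^T\xi<-1$ for all active $i$. For $w$ near $x^*$, the vector $t=h(w)\xi$ satisfies $c(w)+\nabla c(w)^Tt\le0$. For active indices this follows from $c_i(w)\le h(w)$, and for the others from continuity. A finite cover of $K$ now gives $\delta,\kappa>0$ such that each $w$ within $2\delta$ of $K$ admits a vector $t$ with

$$\Psi_w(t)=h(w),\qquad\|t\|\le\kappa h(w).$$

Consider a restoration step $s$ at such a point, where $h(w)>0$ and hence $t\ne0$. Either $\|t\|>\Delta$ or $t$ is itself a maximizer, so (S2) gives $\theta=\|s\|/\|t\|\le1$. The vector $\theta t$ lies in the trust region, and $\Psi_w$ is concave with $\Psi_w(0)=0$. Therefore

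$$\Psi_w(s)\ge\Psi_w(\theta t)\ge\theta h(w)\ge\|s\|/\kappa.$$

If the step is accepted, it follows that

$$\|s\|\le(\kappa/\eta)\big(h(w)-h(w+s)\big). \tag{11}$$

For large $k$, both $\operatorname{dist}(y_k,K)$ and $\kappa h(y_k)/\eta$ are less than $\delta$. Summing (11) shows inductively that the whole restoration path stays within $\kappa h(y_k)/\eta$ of $y_k$, and hence within $2\delta$ of $K$. Since $f$ is Lipschitz on $B$, which contains $y_k$ and $x_{k+1}$, we obtain $r_k=O(h(y_k))=O(\rho^k)$. This proves (R). ∎

## 5. Conclusion

Under (A1)–(A4) and summable restoration losses, convergence of the method of [1] follows from the multiplier relation (5), the geometric decay of infeasibility, and the telescoping inequality (7). The argument also gives $\sum_k\|d_k\|^2<\infty$, where [1] claims $d_k\to0$. Without control of restoration, the method can cycle at a point that is not a KKT point. With (S1) and (S2), the original assumptions suffice for every infinite run.
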